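# Generic strong uniqueness in vector-valued approximation: Necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best uniform approximation of functions with values in a Banach space $X$ from a finite-dimensional space $U$, without a Haar condition. For continuous functions on a compact metric space without isolated points, and for every $X$, we prove that best approximations are strongly unique on an open dense set as soon as they are unique on a dense set. We also characterize the spaces $U$ for which this happens. On a torus, the same implication holds in the norm of every admissible function space $E\supset U$ that is not contained in $C^2$. Admissible spaces are translation invariant, contain the smooth functions densely, and are stable under smooth multipliers and rank-one operators on $X$. On $[0,1]$, for $X=(\mathbb R^d,\|\cdot\|_p)$ with $d\ge2$ and $1<p<\infty$, we obtain a complete classification. Strong uniqueness is generic in an admissible space $E\supset U$ if and only if no nonzero element of $U$ vanishes on an interval, $E\not\subset C^2$, and either $E\not\subset C^1$ or $U$ interpolates arbitrary values at the two endpoints.

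**Keywords and phrases:** vector-valued approximation, strong uniqueness, genericity, almost Chebyshev subspaces

**Mathematics Subject Classification:** 41A50, 41A52, 41A65, 90C34

## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space and $K$ a compact metric space, for instance $I=[0,1]$. On $C(K,X)$ we use the norm
$$|||f|||=\max_{t\in K}\|f(t)\|.$$
Fix a linear space $U\subset C(K,X)$ of finite dimension $n\ge1$. Our subject is the problem

$\mathcal A$: Given $f$, find $u^*\in U$ with $|||f-u^*|||=\rho(f):=\min_{u\in U}|||f-u|||$.

A solution $u^*$ is *strongly unique* if, for some $\kappa>0$,
$$|||f-u|||\ge|||f-u^*|||+\kappa\,|||u-u^*|||\qquad\text{for all }u\in U. \tag{1}$$
The space $U$ is a *Haar space* if $(\mathcal A)$ has a unique solution for every $f$. We ask when (1) is *generic*, that is, when it holds on an open dense set of functions $f$.

For $X=\mathbb R$, Garkavi [3] characterized the spaces $U$ for which uniqueness holds on a residual set. Nürnberger and Singer [7] showed that functions with a unique best approximation are limits of functions with a strongly unique one. For complex Haar spaces, Blatt [1] proved that the functions with a reference of maximal length, which satisfy (1), form an open dense set if the number of isolated points of $K$ does not exceed the complex dimension of $U$. Spagl [9] obtained an analogue for analytic functions. See [6] for a survey of strong uniqueness.

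Our starting point is Theorem 1 of Still [10], stated there with a sketch of proof. It concerns Haar spaces $U\subset C(I,\mathbb R^d)$ and the norms $\|\cdot\|_p$, $1<p<\infty$. It asserts that the functions satisfying (1) form an open dense subset of $C^q(I,\mathbb R^d)$ in the uniform norm. Still also explains why this breaks down when perturbations are measured in the $C^2$-norm.

We remove the Haar condition, allow general $X$, and treat a large class of norms for the perturbations. The approximation error is always measured by $|||\cdot|||$. The words "open" and "dense" refer to a Banach space $E$ with $U\subset E\subset C(K,X)$.

Put $\mathbb T^m=(\mathbb R/2\mathbb Z)^m$. A Banach space $\mathcal E$, continuously embedded in $C(\mathbb T^m,X)$, is called *admissible* if:

1. the finite sums $\sum\varphi_jx_j$ with $\varphi_j\in C^\infty(\mathbb T^m)$, $x_j\in X$, form a dense subspace;
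2. translations act isometrically on $\mathcal E$;
3. $\varphi f\in\mathcal E$ and $x'(f(\cdot))\,x\in\mathcal E$ whenever $f\in\mathcal E$, $\varphi\in C^\infty(\mathbb T^m)$, $x\in X$, $x'\in X'$.

For $m=1$ and $X=\mathbb R^d$, examples are $C^q$ $(q\ge0)$, $W^{q,r}$ $(q\ge1,\ 1\le r<\infty)$ and $H^\sigma$ $(\sigma>1/2)$, where $q$ is an integer. We work in two settings.

**(A)** Either $K=\mathbb T^m$ and $E=\mathcal E$ is admissible, or $K=I\subset\mathbb T^1$ and $E$ consists of the restrictions to $I$ of an admissible $\mathcal E$, with the quotient norm. In both cases we call $E$ admissible.

**(B)** $K$ is any infinite compact metric space and $E=C(K,X)$.

We define subsets $R$ and $K^\circ$ of $K$ as follows.

| Setting | $R$ | $K^\circ$ |
|---|---|---|
| (A), $K=\mathbb T^m$ | $\emptyset$ | $K$ |
| (A), $K=I$, $E\not\subset C^1(I,X)$ | $\emptyset$ | $(0,1)$ |
| (A), $K=I$, $E\subset C^1(I,X)$ | $\{0,1\}$ | $(0,1)$ |
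| (B) | isolated points of $K$ | $K\setminus R$ |

Let $M(g)=\{t\in K:\|g(t)\|=|||g|||\}$ be the set of *extremal points* of $g$. Put $E^\circ=\{g\in E\setminus\{0\}:M(g)\subset K^\circ\}$ and
$$\mathcal F_+=\{f\in E: f\text{ has a strongly unique best approximation in }U\}.$$
The results involve four conditions.

**C1:** $E\not\subset C^2(K,X)$. (This condition is void in setting (B).)

**C2:** $R$ is finite and $u\mapsto u|_R$ maps $U$ onto $X^R$. (This is void if $R=\emptyset$.)

**C3:** For no $v\in U\setminus\{0\}$ does $|||g+v|||=|||g|||$ hold for all $g$ in a nonempty open subset of $E^\circ$.

**C4:** No $v\in U\setminus\{0\}$ vanishes on a nonempty open subset of $K^\circ$.

Theorem 1 assumes C1 and C2, and that $X$ is smooth if $R\ne\emptyset$. It states that dense uniqueness, generic strong uniqueness and C3 are equivalent. Theorem 2 concerns smooth, strictly convex spaces $X$ of dimension at least two. Under a regularity assumption on the norm, which the $p$-norms satisfy, and a rank assumption on $U$ if $K$ is a torus, it states that C1, C2 and C4 together are necessary and sufficient for generic strong uniqueness. It also shows that the word "open" in [10, Theorem 1] needs a correction: $\mathcal F_+$ contains an open dense set but is not itself open.

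We take from [1] the use of references of maximal length, and from [1, 10] the idea of splitting an extremal point. Generic continuity of metric projections is a known tool for generic uniqueness (cf. [5]). Here it is combined with an exchange argument, which replaces the Haar condition. We do not treat nonsmooth $X$ when $R\ne\emptyset$ in Theorem 1, nor spaces of analytic functions as in [9].

Section 2 shows how extremal points can be moved and split. Section 3 examines condition C3. Section 4 contains the two theorems and examples.

## 2 Perturbation of extremal points

For a nonempty closed set $N\subset K$ put
$$|f|_N=\max_{t\in N}\|f(t)\|,\qquad \rho_N(f)=\min_{u\in U}|f-u|_N,$$
and let $P_N(f)$ be the set of minimizers. We write $P=P_K$ and $\rho_\emptyset=0$. For $t\in K$ and $x\in X$ define
$$A(t,x)=\{u\mapsto x'(u(t)):\ x'\in X',\ \|x'\|\le1,\ x'(x)=\|x\|\}\subset U'.$$
These are nonempty compact convex subsets of the unit ball of $U'$. By weak* compactness, the map $A$ has closed graph. If $X$ is smooth and $x\ne0$, then $A(t,x)$ is a singleton.

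By the formula for the subdifferential of a maximum [4, Section VI.4.4], the convex function $u\mapsto|||e+u|||$ on $U$ has at $0$ the subdifferential
$$D(e)=\operatorname{conv}\bigcup_{t\in M(e)}A(t,e(t)). \tag{2}$$
Thus $u\in P(f)$ if and only if $0\in D(f-u)$, and $u$ is strongly unique if and only if $0\in\operatorname{int}D(f-u)$. The optimality criterion also applies to closed subsets of $K$.

A finite set $T\subset K$ is a *reference* of $f$ if $\rho_T(f)=\rho(f)$. Suppose that $f\notin U$, that $T$ is a reference which is minimal under inclusion, and that $u\in P_T(f)$, for example $u\in P(f)$. Then $e=f-u$ satisfies
$$\|e(t)\|=\rho(f)\quad(t\in T),\qquad \sum_{t\in T}\lambda_ta_t=0\quad\text{for some }\lambda_t>0,\ a_t\in A(t,e(t)). \tag{3}$$
Indeed, optimality on $T$ gives (3) on a nonempty subset of $T$, and any such subset is a reference.

Let $k(f)$ be the least cardinality of a reference. Then $k(f)=0$ exactly when $f\in U$, and $k(f)\le n+1$ by (2) and Carathéodory's theorem. Put
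$$\mathcal G=\{f\in E:k(f)=n+1\}.$$
The first lemma collects standard facts.

**Lemma 1**

*(a) Let $f_j\to f$ uniformly, let $\{t_1^j,\dots,t_k^j\}$ be a reference of $f_j$, and let $t_i^j\to t_i$. Then $\{t_1,\dots,t_k\}$ is a reference of $f$. Hence $k(\cdot)$ is lower semicontinuous, and $\mathcal G$ is open, even in the uniform norm.*

*(b) $\mathcal G\subset\mathcal F_+$.*

*(c) Let $X$ be smooth, $f\notin U$ and $u\in P(f)$. If $M(f-u)$ has at most $n$ points, then $f\notin\mathcal F_+$.*

**Proof:** (a) For every $u\in U$,
$$\max_i\|(f-u)(t_i)\|=\lim_j\max_i\|(f_j-u)(t_i^j)\|\ge\lim_j\rho(f_j)=\rho(f).$$

(b) If $u\in P(f)$ is not strongly unique, then $0$ lies in a supporting hyperplane of $D(f-u)$. Carathéodory's theorem in this hyperplane gives a reference with at most $n$ points.

(c) The set $D(f-u)$ is the convex hull of at most $n$ points, so its interior is empty. □

By a *cut-off* we mean a function $K\to[0,1]$ that is smooth in setting (A) and continuous in setting (B). Multiplication by a cut-off is bounded on $E$, by the closed graph theorem.

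Let $e\ne0$, let $T\subset M(e)$ be finite and nonempty, and let $\psi$ be a cut-off with zero set $T$. For $0<\delta<1$, the function $(1-\delta\psi)e$ agrees with $e$ on $T$ and has extremal set $T$. It tends to $e$ in $E$ as $\delta\to0$. We call this *lowering $e$ to $T$*.

**In the rest of this section and in Section 3, $R$ is assumed finite.** Then $K^\circ$ is open, nonempty and has no isolated points, and $E^\circ$ is open in $E$.

**Lemma 2** *Let $g\in E$ and $M(g)=\{t\}$ with $t\in K^\circ$. For all $s$ near $t$ there is $g_s\in E$ with $M(g_s)=\{s\}$ and $g_s(s)=g(t)$, such that $g_s\to g$ in $E$ as $s\to t$.*

**Proof:** In setting (A), the map $\varphi\mapsto\varphi x$ from $C^\infty$ to $\mathcal E$ is continuous, by the closed graph theorem. Properties 1 and 2 therefore imply that translation is strongly continuous on $\mathcal E$. Choose $\tilde g\in\mathcal E$ extending $g$ and put $g_s=\tilde g(\cdot+t-s)|_K$. If $K=I$, no further extremal point appears, because $\|\tilde g\|<|||g|||$ near $0$ and $1$.

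In setting (B), put $g_t=g$. For small $r=\operatorname{dist}(s,t)>0$ choose a cut-off $\chi$ with $\chi(s)=1$, supported within distance $2r$ of $t$. Take
$$g_s=\bigl(1-r\operatorname{dist}(\cdot,s)\bigr)\bigl((1-\chi)g+\chi\, g(t)\bigr).\qquad\Box$$

The next lemma is the source of condition C1. It needs no regularity of $e$ beyond $e\in E$.

**Lemma 3** *Suppose C1 holds. Let $e\in E\setminus\{0\}$, let $T\subset M(e)$ be finite, let $t_0\in T\setminus R$, and let $W\subset K$ be an open neighborhood of $t_0$. Then every neighborhood of $e$ in $E$ contains a function $e_1$ with $|||e_1|||=|||e|||$ which agrees with $e$ outside a compact set $S\subset(W\cap K^\circ)\setminus T$ and has an extremal point in $S$.*

**Proof:** Put $\rho=|||e|||$. Shrink $W$ so that $W\cap T=\{t_0\}$ and $W\setminus\{t_0\}\subset K^\circ$. If $W$ contains a second extremal point of $e$, take $e_1=e$. So assume $M(e)\cap W=\{t_0\}$.

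In setting (B), choose $t'\ne t_0$ close to $t_0$ and a cut-off $\chi$ with $\chi(t')=1$ and sufficiently small support. Then $e_1=(1-\chi)e+\chi\, e(t_0)$ has the required properties.

Now consider setting (A). Put $x=e(t_0)/\rho$ and choose $x'\in X'$ with $\|x'\|=x'(x)=1$. Let
$$\mathcal B=\{\varphi\in C(\mathbb T^m):\varphi x\in\mathcal E\},\qquad\|\varphi\|_{\mathcal B}=\|\varphi x\|_{\mathcal E}.$$
By property 3, the closed graph theorem and uniform boundedness,
$$\|y'(f(\cdot))\|_{\mathcal B}\le C\|y'\|\,\|f\|_{\mathcal E}\qquad(y'\in X',\ f\in\mathcal E). \tag{4}$$
Hence $\mathcal B$ is a Banach space with isometric translations in which $C^\infty$ is dense. Extend $e$ to an element of $\mathcal E$ and put $\gamma=\rho-x'(e(\cdot))\in\mathcal B$. Then $\gamma\ge0$ on $K$ and $\gamma(t_0)=0$.

Let $\mathcal B_0$ consist of the smooth functions vanishing near $t_0$. Fix a cut-off $\chi$ supported in $W$ and equal to $1$ on a neighborhood $W_0$ of $t_0$ in $K$.

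*Claim: for every $\delta>0$ there are $h\in\mathcal B_0$ and $s\in W_0$ with $\|h\|_{\mathcal B}\le\delta$ and $h(s)>\gamma(s)$.*

Suppose this fails for some $\delta$, and let $Z$ be the closure of $\mathcal B_0$ in $\mathcal B$. Then
$$|h(s)|\le\delta^{-1}\|h\|_{\mathcal B}\,\gamma(s)\qquad(h\in Z,\ s\in W_0). \tag{5}$$
Since $C^\infty$ embeds continuously in $\mathcal B$, we have $\|\varphi\|_{\mathcal B}\le C\|\varphi\|_{C^l}$ for some $l$. A smooth function whose derivatives of orders $0,\dots,l$ vanish at $t_0$ is a $C^l$-limit of elements of $\mathcal B_0$, and so belongs to $Z$. Thus there is a finite-dimensional space $F\subset C^\infty$ with $F\cap Z=\{0\}$ and $C^\infty\subset Z+F$. The sum $Z+F$ is closed and dense, so it equals $\mathcal B$. Let $\Pi$ be the bounded projection onto $F$ along $Z$.

Choose $h_0\in\mathcal B_0$ within distance $\delta/2$ of $\gamma-\Pi\gamma$, and apply (5) to $\gamma-\Pi\gamma-h_0$. This gives $|\gamma-\Pi\gamma|\le\gamma/2$ near $t_0$ in $K$. So the smooth function $\Pi\gamma$ vanishes at $t_0$, and $0\le\gamma\le2\Pi\gamma$ nearby. It follows that
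$$\gamma(s)\le C|s-t_0|^j\qquad\text{for }s\in K\text{ near }t_0,$$
where $j=1$ if $K=I$ and $t_0$ is an endpoint, and $j=2$ otherwise.

For smooth $\varphi$, (5) now gives
$$|(\varphi-\Pi\varphi)(s)|\le C\|\varphi\|_{\mathcal B}|s-t_0|^j\qquad\text{for }s\in K\text{ near }t_0.$$
Hence the derivatives of $\varphi-\Pi\varphi$ at $t_0$ of order at most $j$ are bounded by $C\|\varphi\|_{\mathcal B}$. The same holds for $\Pi\varphi$, since $\dim F<\infty$. Translation invariance yields $\|\varphi\|_{C^j}\le C\|\varphi\|_{\mathcal B}$. By (4), we get $\|f\|_{C^j}\le C\|f\|_{\mathcal E}$ for the finite sums in property 1. Therefore $\mathcal E\subset C^j(\mathbb T^m,X)$. For $j=2$ this contradicts C1, and for $j=1$ it contradicts $t_0\notin R$. The claim is proved.

Take $h$ and $s$ from the claim, and let $S\subset W\setminus\{t_0\}$ be the support of $\chi h$ in $K$. Since $x'(e(s)+h(s)x)>\rho$, we have $|e|_S<\rho<|e+\chi hx|_S$. Choose $\theta\in(0,1)$ such that $e_1=e+\theta\chi hx$ satisfies $|e_1|_S=\rho$. Then $\|e_1-e\|_E\le C\delta$ with $C$ independent of $\delta$. □

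## 3 Uniqueness aspects

Call $(\mathcal W,v)$ a *flat pair* if $\mathcal W\subset E^\circ$ is nonempty and open, $v\in U\setminus\{0\}$, and $a(v)=0$ for all $g\in\mathcal W$ and $a\in D(g)$. Equivalently, the norm $|||\cdot|||$ is locally constant in the direction $v$ throughout $\mathcal W$.

A convex function $\phi$ on $\mathbb R$ with $\phi(\tau+1)=\phi(\tau)$ for all small $|\tau|$ is constant near $0$. Hence a failure of C3 gives a flat pair. Conversely, if $(\mathcal W,v)$ is flat, then a small multiple of $v$ violates C3. So *C3 holds if and only if there is no flat pair.*

**Lemma 4** *If the functions with a unique best approximation are dense in $E$, then C3 holds.*

**Proof:** Suppose $(\mathcal W,v)$ is flat. We may replace $\mathcal W$ by $\bigcup_{c\ne0}c\mathcal W$. The union $\Sigma$ of the sets $A(t,g(t))$, with $g\in\mathcal W$ and $t\in M(g)$, is then symmetric. Let $L$ be its span and $U_0\subset U$ the annihilator of $L$. Then $v\in U_0$.

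Choose $a_1,\dots,a_r\in\Sigma$, $r\ge1$, whose convex hull is a neighborhood of $0$ in $L$. By scaling and lowering, $a_j\in D(g_j)$ for some $g_j\in\mathcal W$ with $|||g_j|||=1$ and a single extremal point $s_j$. By Lemma 2 we may take the $s_j$ distinct. Indeed, moving $s_j$ slightly replaces $a_j$ by a nearby element of $L$, which preserves the property of the convex hull.

Choose cut-offs $\chi_j$ with disjoint supports and with $\chi_j=1$ on an open neighborhood $W_j$ of $s_j$. Put $f=\sum\chi_jg_j$. For all $h$ in a small open ball $\mathcal V$ about $0$ in $E$,
$$g_j+h\in\mathcal W,\qquad M(g_j+h)\subset W_j,\qquad M(f+h)\subset\bigcup_jW_j.$$
Since $f+h=g_j+h$ on $W_j$, an extremal point of $f+h$ in $W_j$ is also extremal for $g_j+h$. Thus $D(f+h)\subset L$. So the norm $|||\cdot|||$ is locally constant along $U_0$ on $f+\mathcal V$.

Write $U=U_0\oplus U_1$. If $0\ne u\in U_1$, then $a_j(u)>0$ for some $j$, and so $|||f+u|||>|||f|||$. For all small $h$, the function $u\mapsto|||f+h+u|||$ therefore attains its minimum over $U_1$ at a point $u_1$ with $h+u_1\in\mathcal V$. By local constancy along $U_0$, the point $u_1$ is a local, hence global, minimizer over $U$. So is $u_1+\tau v$ for small $|\tau|$. Thus no function near $f$ has a unique best approximation. □

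In the main cases of interest, C3 has an explicit form.

**Lemma 5** *C3 implies C4. Moreover:*

*(a) If $X$ is strictly convex, C3 is equivalent to C4.*

*(b) If $X$ is finite-dimensional and its dual ball is a polytope, C3 holds if and only if none of the functions $y(v(\cdot))$, with $v\in U\setminus\{0\}$ and $y$ a vertex of that polytope, vanishes on a nonempty open subset of $K^\circ$.*

*(c) In setting (B), for arbitrary $X$, C3 holds if and only if for each $v\in U\setminus\{0\}$ the set*
$$\{(t,x)\in K^\circ\times X:\|x+v(t)\|=\|x\|\}$$
*has empty interior.*

**Proof:** Suppose that C4, or the condition in (b) or (c), fails for $v$. Then $A(t,x)$ annihilates $v$ for all $(t,x)$ in a nonempty open set $\Omega\subset K^\circ\times X$. In (b), take $x$ in the open cone where $y$ is the only norming functional. In (c), use the remark on convex functions above. The set
$$\mathcal W=\{g\in E\setminus\{0\}:(t,g(t))\in\Omega\text{ for all }t\in M(g)\}$$
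is open. It contains $\psi x$ if $(t,x)\in\Omega$, $x\ne0$, and the cut-off $\psi$ equals $1$ exactly at $t$. So $(\mathcal W,v)$ is flat.

Conversely, let $(\mathcal W,v)$ be flat. By lowering, choose $g\in\mathcal W$ with $M(g)=\{t\}$, and put $x=g(t)$. Let $s$ be near $t$. By Lemma 2, $A(s,x)$ annihilates $v$, and $\|x+\tau v(s)\|\le\|x\|$ for small $|\tau|$. In (a) this gives $v(s)=0$. In (b) it gives $y(v(s))=0$ for a fixed vertex $y$ norming $x$.

For (c), let $(s,z)$ be near $(t,x)$, and let $\chi$ be a cut-off supported near $t$ with $\chi(s)=1$. The function
$$\chi z+(1-\chi)\frac{\|z\|}{\|x\|}\,g$$
belongs to $\mathcal W$ and takes the value $z$ at its extremal point $s$. So $A(s,z)$ annihilates $v$ on a neighborhood of $(t,x)$. For a fixed small $\tau>0$ it follows that $\|z+\tau v(s)\|=\|z\|$ on a smaller neighborhood. □

Under C3, the new extremal point of Lemma 3 can be chosen so that its functional is nonzero on any prescribed direction in $U$.

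**Lemma 6** *Suppose C1 and C3 hold. Let $e,T,t_0,W$ be as in Lemma 3, and let $v\in U\setminus\{0\}$. Then every neighborhood of $e$ in $E$ contains a function $g$ such that $g-e$ is supported in a compact subset of $W\setminus T$, $|||g|||=|||e|||$, and, for some $s\in W\setminus T$ and $a\in U'$,*
$$s\in M(g)\subset M(e)\cup\{s\},\qquad A(s,g(s))=\{a\},\qquad a(v)\ne0.$$

**Proof:** Put $\rho=|||e|||$. Take $e_1$, $S$ and an extremal point $t'\in S$ from Lemma 3. Enlarge $S$ to a compact neighborhood of $t'$ in $(W\cap K^\circ)\setminus T$. Let $\psi$ be a cut-off supported in $W\setminus T$, zero at $t'$ and positive on $S\setminus\{t'\}$. Put $e_2=(1-\delta\psi)e_1$ with small $\delta>0$. Its only extremal point in $S$ is $t'$, and its other extremal points lie in $M(e)$.

Let $\chi$ be a cut-off supported in $S$ and equal to $1$ on an open neighborhood $J$ of $t'$. Then $g_0=\chi e_2$ has $M(g_0)=\{t'\}$, so $g_0\in E^\circ$. By C3 there is $g_1$ arbitrarily close to $g_0$ such that $D(g_1)$ does not annihilate $v$.

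The subdifferential of a finite convex function on $U$ at a point is the closed convex hull of the limits of gradients at points of differentiability tending to it [8, Theorem 25.6]. After adding a small element of $U$ to $g_1$, we may therefore assume $D(g_1)=\{a\}$ with $a(v)\ne0$. By lowering and rescaling, we may also assume $M(g_1)=\{s\}$ and $|||g_1|||=\rho$. If $g_1$ is close enough to $g_0$, then $s\in J$.

Put $g=e_2+\chi(g_1-g_0)$. It equals $g_1$ on $J$ and $e_2$ outside $S$. On the compact set $S\setminus J$ we have $\|g\|<\rho$, provided $g_1$ is close enough to $g_0$. Hence $g$ has the stated properties. □

## 4 Genericity results and examples

**Theorem 1** *In setting (A) or (B), suppose that C1 and C2 hold. If $R\ne\emptyset$, suppose also that $X$ is smooth. Then the following are equivalent.*

*(a) The functions with a unique best approximation are dense in $E$.*

*(b) $\mathcal F_+$ is dense in $E$.*

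*(c) The open set $\mathcal G\subset\mathcal F_+$ is dense in $E$.*

*(d) C3 holds.*

In particular, no assumption on $X$ is needed if $E=C(K,X)$ and $K$ has no isolated points, if $K=\mathbb T^m$ and $E\not\subset C^2$, or if $K=I$ and $E\not\subset C^1$.

**Proof:** Lemmas 1 and 4 give (c)⇒(b)⇒(a)⇒(d). Assume (d).

We use Fort's theorem [2]: an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is continuous, for the Hausdorff distance, at every point of a residual set.

Let $\mathcal N$ be the family of those finite unions of closed balls, with rational radii and centers in a fixed countable dense subset of $K$, which contain a nonempty open subset of $K^\circ$. For $N\in\mathcal N$, condition C4 makes $|\cdot|_N$ a norm on $U$. So $P_N$ is locally bounded and has closed graph, and is therefore upper semicontinuous with compact values. The same holds for $P$ and for
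$$\Gamma(f)=\{(t,a)\in K\times U':\ t\in M(f-u),\ a\in A(t,(f-u)(t))\text{ for some }u\in P(f)\}.$$
We give $K\times U'$ the maximum metric. Call $f\in E$ *regular* if $\Gamma$ and all $P_N$, $N\in\mathcal N$, are continuous at $f$. Since $\mathcal N$ is countable, the regular functions are dense.

Suppose $\mathcal G$ is not dense. The function $k(\cdot)$ is bounded, integer-valued and lower semicontinuous, and $U$ has empty interior in $E$. So there is a nonempty open set $\mathcal O$ on which $k(\cdot)$ has a constant value $k$ with $1\le k\le n$. We may assume $\mathcal O+U=\mathcal O$.

Let $f\in\mathcal O$ be regular, let $\rho=\rho(f)$, and let $T$ be a reference of $f$ with $k$ points. By C2 we have $\rho_R(f)=0$, so $T\not\subset R$.

*Step 1: $P_N(f)$ is a singleton for every closed neighborhood $N$ of $T$.*

For such $N$ we have $\rho_N(f)=\rho$, so $P_N(f)$ increases as $N$ shrinks. Choose $N$ for which $P_N(f)$ has maximal dimension. By shrinking, we may take $N\in\mathcal N$. Let $V$ be the affine hull of $P_N(f)$. Then $P_{N'}(f)\subset V$ for every closed neighborhood $N'\subset N$ of $T$.

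Suppose $\dim V>0$. Choose $v\ne0$ parallel to $V$, and a closed ball in $V$, with center $u_0$ and radius $r>0$, contained in $P_N(f)$. Let $\chi$ be a cut-off supported in $N$ and equal to $1$ on an open neighborhood $W$ of $T$. By (3), the function $e=\chi(f-u_0)$ satisfies $|||e|||=\rho$ and $T\subset M(e)$.

Take $g,s,a$ from Lemma 6 and put $\tilde f=f+g-e$. Then $\tilde f=f$ near $T$ and outside $W$, while $\tilde f-u_0=g$ on $W$. Hence $\rho_N(\tilde f)=\rho$ and $P_N(\tilde f)\subset V$. For $u\in P_N(\tilde f)$,
$$\rho\ge\|g(s)-(u-u_0)(s)\|\ge\rho-a(u-u_0).$$
Thus $P_N(\tilde f)\subset\{u\in V:a(u-u_0)\ge0\}$. Since $a(v)\ne0$, this is a half-space of $V$ with $u_0$ on its boundary. So the Hausdorff distance between $P_N(\tilde f)$ and $P_N(f)$ is at least $r$. As $\tilde f$ can be arbitrarily close to $f$, this contradicts regularity, and Step 1 follows.

Subtracting the best approximation from $f$, we assume $P(f)=\{0\}$. Step 1 then gives:
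$$\text{if }g=f\text{ near }T\text{ and }|||g-u|||\le\rho\text{ with }u\in U,\text{ then }u=0. \tag{6}$$

*Step 2: $M(f)=T$.*

Suppose $t\in M(f)\setminus T$. Choose a cut-off $\psi$ that vanishes near $T$ and equals $1$ near $t$. By (6), $P((1-\delta\psi)f)=\{0\}$ for $0<\delta<1$. So $\Gamma((1-\delta\psi)f)$ has no point over a fixed neighborhood of $t$. This contradicts the continuity of $\Gamma$ at $f$.

Steps 1 and 2 apply to every regular function in $\mathcal O$. Each such function has a unique best approximation, and the extremal set of its error is a reference with $k$ points.

*Step 3: An exchange of reference points.*

Fix $t_0\in T\setminus R$ and $v\in U\setminus\{0\}$. Let $\varepsilon>0$ be so small that the open $\varepsilon$-balls about the points of $T$ are disjoint, and let $W$ be the ball about $t_0$. Let $\mathcal O_\varepsilon\subset\mathcal O$ be an open neighborhood of $f$ on which $\Gamma$ has Hausdorff distance less than $\varepsilon$ from $\Gamma(f)$.

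Lemma 6, applied to $f$, gives $g\in\mathcal O_\varepsilon$ with $g=f$ near $T$, a point $s\in W\setminus T$ and a functional $a$ such that
$$M(g)=T\cup\{s\},\qquad A(s,g(s))=\{a\},\qquad a(v)\ne0.$$
By (6), $P(g)=\{0\}$.

Choose a cut-off $\psi$ with $\psi(s)=1$ and support $S\subset W\setminus T$. For $\delta>0$, the function $g_\delta=(1+\delta\psi)g$ equals $f$ near $T$, and $|||g_\delta|||>\rho$. So (6) gives
$$\rho(g_\delta)>\rho\ge\sup_{t\notin S}\|g_\delta(t)\|.$$
The strict inequality between the outer terms persists under small perturbations of $g_\delta$, and it forces every reference to meet $S$. Hence there are regular functions $f_j\in\mathcal O_\varepsilon$ with $f_j\to g$, all of whose references meet $S$.

Let $u_j$ be the best approximation of $f_j$ and $e_j=f_j-u_j$. Since $P(g)=\{0\}$, we have $e_j\to g$. By Steps 1 and 2, $T_j=M(e_j)$ is a reference of $f_j$ with $k$ points. Choose $s_j\in T_j\cap S$. Then $s_j\to s$, because $M(g)\cap S=\{s\}$. We draw two conclusions.

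First, along a subsequence the sets $T_j$ converge to a reference $T'$ of $g$, by Lemma 1(a). It contains $s$ and has at most $k$ points. Since $k(g)=k$, it is minimal. By (3), we have $T'\subset T\cup\{s\}$, and $a$ lies in the span of $D(f)$. Since $a(v)\ne0$ and $v\ne0$ was arbitrary,
$$D(f)\text{ spans }U'. \tag{7}$$

Second, since $f_j\in\mathcal O_\varepsilon$, each of the $k$ disjoint balls contains a point of $T_j$. So $s_j$ is the only point of $T_j$ in $W$. Every element of $A(t_0,f(t_0))$ is therefore within $\varepsilon$ of $A(s_j,e_j(s_j))$. As $A$ has closed graph, every such element is at distance at most $\varepsilon$ from $a$. Hence $A(t_0,f(t_0))$ has diameter at most $2\varepsilon$. Since $\varepsilon$ was arbitrarily small, it is a singleton.

*Step 4: Conclusion.*

The set $A(t,f(t))$ is a singleton for $t\in T\setminus R$ by Step 3, and for $t\in T\cap R$ by the smoothness of $X$. So $D(f)$ is the convex hull of at most $k$ points, and it contains $0$. Its span has dimension at most $k-1<n$. This contradicts (7) and proves (c). □

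Since $C^q(I,X)$ is uniformly dense in $C(I,X)$, setting (B) gives the following extension of [10, Theorem 1].

**Corollary 1** *Let $X$ be any real Banach space, let $U\subset C(I,X)$ be finite-dimensional, and give $C^q(I,X)$ the uniform norm. Strong uniqueness holds on an open dense subset of $C^q(I,X)$ if and only if $U$ satisfies the condition of Lemma 5(c). Every Haar space does so. For strictly convex $X$, the condition says that no nonzero element of $U$ vanishes on an interval.*

We now show that C1 and C2 are also necessary, for a class of spaces containing $(\mathbb R^d,\|\cdot\|_p)$ with $d\ge2$ and $1<p<\infty$.

**Theorem 2** *Consider setting (A) or (B), with $X$ smooth and strictly convex and $2\le\dim X\le\infty$. In setting (A) assume in addition:*

- *if $\dim X<\infty$, the norm of $X$ is $C^2$ on a dense open set;*
- *if $K=\mathbb T^m$, then $u\mapsto u(t)$ maps $U$ onto $X$ for some $t$.*

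*Then*
$$\mathcal F_+\text{ is dense in }E\iff\mathcal G\text{ is dense in }E\iff\text{C1, C2 and C4 hold}.$$
*Whether or not these conditions hold, the interior of $\mathcal F_+$ is $\mathcal G$, and $\mathcal F_+$ is not open.*

**Proof:** If C1, C2 and C4 hold, then $\mathcal G$ is dense by Lemma 5(a) and Theorem 1. Density of $\mathcal G$ implies density of $\mathcal F_+$. Now assume that $\mathcal F_+$ is dense.

*Necessity of C2.* Suppose C2 fails. Then $U|_T\ne X^T$ for some $T\subset R$ with at most $n$ points. Indeed, take $T=R$ if $R$ has at most $n$ points. Otherwise any $n$ points will do, since $\dim X^T\ge2n$.

Choose $f_0\in E$ with $\rho_T(f_0)=1$, and shrink $T$ until it is minimal with this property. Subtracting an element of $U$, assume $0\in P_T(f_0)$, and put $x_t=f_0(t)$. By (3), applied on $T$, every $u\in P_T(f_0)$ satisfies $\|x_t-u(t)\|=1$ for all $t\in T$. Since $P_T(f_0)$ is convex, strict convexity gives $u|_T=0$.

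Put $f=\sum_{t\in T}\psi_tx_t$. In setting (B), $\psi_t$ is the indicator of the isolated point $t$. In setting (A) we have $T\subset\{0,1\}$ and $E\subset C^1$. There we choose cut-offs with disjoint supports, with $\psi_t(s)=1-|s-t|$ near $t$ and $\psi_t<1$ off $t$.

In both settings, $M(f+h)\subset T$ for all small $h\in E$. This is clear in (B). In (A), the inclusion $E\subset C^1$ is continuous by the closed graph theorem, and on a fixed neighborhood of $t\in T$,
$$\|f(s)+h(s)\|\le\|x_t+h(t)\|-|s-t|\,(1-3\|h\|_{C^1}).$$
Away from these neighborhoods, $\|f\|$ is bounded by a constant less than $1$.

For $\tilde f$ near $f$, choose $u\in P_T(\tilde f)$ in a fixed complement of $\{u\in U:u|_T=0\}$. Then $u\to0$ as $\tilde f\to f$. So $M(\tilde f-u)\subset T$, which implies $u\in P(\tilde f)$. By Lemma 1(c), a whole neighborhood of $f$ misses $\mathcal F_+$. This is a contradiction.

*Necessity of C4.* The set $R$ is now finite, so Lemmas 4 and 5 apply.

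*Necessity of C1.* Suppose $E\subset C^2(K,X)$ in setting (A). Evaluation at some point maps $U$ onto $X$: by C2 if $K=I$, and by assumption if $K=\mathbb T^m$. Hence $d=\dim X$ satisfies $2\le d\le n$, and evaluation is onto at every point of a nonempty open set $W\subset K^\circ$.

For finite $S\subset K$ put $U_S=\{u\in U:u|_S=0\}$. If $U_S\ne\{0\}$, its common zeros form a nowhere dense subset of $K^\circ$, by C4. So we can choose distinct points $t_1,\dots,t_n\in W$ successively such that $t_j$ is not a common zero of any nonzero space $U_S$ with $S\subset\{t_1,\dots,t_{j-1}\}$.

No nonzero $u\in U$ vanishes at $n-1$ of these points. Indeed, take the $n-1$ points in order. The first imposes $d$ independent conditions. Each later one imposes at least one more, as long as a nonzero function remains, and $d+n-2\ge n$.

It follows that each coordinate projection maps the space
$$Y=\Big\{(y_1,\dots,y_n)\in(X')^n:\sum_{i=1}^n y_i(u(t_i))=0\text{ for all }u\in U\Big\}$$
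onto $X'$. Each nonzero $y\in X'$ attains its norm at a unique unit vector $\xi(y)$, and $\xi$ is a homeomorphism between the unit spheres of $X'$ and $X$. Thus the set of $y\ne0$ for which the norm is $C^2$ near $\xi(y)$ is open and dense. Choose an element of $Y$ with all its coordinates in this set, and put $x_i=\xi(y_i)$.

Let $f=\sum\psi_ix_i$, where the cut-offs have disjoint supports, $\psi_i(s)=1-|s-t_i|^2$ near $t_i$, and $\psi_i<1$ off $t_i$. If $|||f-u|||\le1$, the identity
$$\sum_iy_i(x_i-u(t_i))=\sum_i\|y_i\|$$
forces $x_i-u(t_i)=x_i$ for all $i$, and so $u=0$. Hence $P(f)=\{0\}$.

For $\tilde f$ near $f$ and $u\in P(\tilde f)$, the error $e=\tilde f-u$ is therefore close to $f$ in $E$, and hence in $C^2$. So $\|e(\cdot)\|$ is strictly concave on a fixed small ball about each $t_i$, and $e$ has no extremal point outside these balls. Thus $M(e)$ has at most $n$ points. By Lemma 1(c) this contradicts the density of $\mathcal F_+$.

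*The interior of $\mathcal F_+$.* It contains $\mathcal G$, by Lemma 1. If $f\notin\mathcal G\cup U$, take $u\in P(f)$ and lower $f-u$ to a minimal reference with at most $n$ points. By Lemma 1(c), adding $u$ back gives functions outside $\mathcal F_+$ that tend to $f$.

Finally, $U\subset\mathcal F_+$. Take any set $T$ of $n$ points. Since $U|_T\ne X^T$, there are data $(x_t)_{t\in T}$, not all zero, having $0$ as a best approximation on $T$. Put $f_0=\sum\psi_tx_t$, where the cut-offs have disjoint supports and $\psi_t=1$ exactly at $t$. Then $0\in P(f_0)$ and $M(f_0)\subset T$, so $f_0\notin\mathcal F_+$. Hence $u+\delta f_0\notin\mathcal F_+$ for all $u\in U$ and $\delta>0$. So no element of $U$ is an interior point of $\mathcal F_+$. □

We close with three examples on $I$. In the first two, $X=(\mathbb R^d,\|\cdot\|_p)$ with $d\ge2$ and $1<p<\infty$.

1. Let $U$ consist of all $\mathbb R^d$-valued polynomials of degree at most $l$, where $l\ge1$. Then C2 and C4 hold. So strong uniqueness is generic in an admissible space $E$ exactly when $E\not\subset C^2$. It is generic in $C^1$, in $W^{2,r}$ for $1\le r<\infty$, and in the critical space $H^{5/2}$. It is not even dense in $H^\sigma$ for $\sigma>5/2$.

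2. The Bernstein curves of [10, formula (6)] are scalar polynomials multiplied by $(1,\dots,1)^T$. They do not form a Haar space, but they satisfy C4. They do not interpolate arbitrary endpoint values. So strong uniqueness is generic in an admissible space $E$ exactly when $E\not\subset C^1$. Among the spaces $H^\sigma$ this means $1/2<\sigma\le3/2$.

3. Let $X=(\mathbb R^d,\|\cdot\|_\infty)$, and let $E\supset U$ be admissible with $E\not\subset C^1$. By Theorem 1 and Lemma 5(b), strong uniqueness is generic exactly when no component of a nonzero $u\in U$ vanishes on an interval. The spaces of coordinate type violate this condition, in agreement with the negative example in [10, Section 4].
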